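# On the space-time expressivity of adaptive optimisers on realisable data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic gradient descent solves noise-free linear regression and separates linearly separable data. For mini-batch Adam, guarantees of this kind are either local or require hyperparameters tuned to the data. We show that the global statements are false, for Adam and for a whole class of optimisers with bounded steps and fading memory, including RMSprop, layerwise clipping and Muon. To this end we regard a training run as a residual network whose neurons are the data points. If the response of the optimiser to a single gradient is nonlinear, then realisable linear problems with $d+1$ parameter blocks make it follow a prescribed $d$-dimensional ordinary differential equation (ODE), uniformly in the initial value and on all time windows. The ODE is arbitrary for classification, and for regression it only has to be odd about the solution. In particular, two blocks suffice to misclassify almost all of a separable data set forever.

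## 1 Introduction

Adaptive optimisers such as Adam (Kingma and Ba, 2015) and Muon (Jordan et al., 2024) normalise recent gradients separately in every coordinate or layer. With mini-batches this introduces a bias. Reddi et al. (2018) gave convex problems on which Adam misses the minimiser. Dereich and Jentzen (2024) identified the vector field that Adam follows for small learning rates, and Dereich et al. (2025a) showed that asymmetric noise displaces its zero. In these examples the samples disagree about the minimiser.

The situation looks better for *realisable* data, which a single parameter fits perfectly. Stochastic gradient descent then converges both for regression (Ma et al., 2018) and for separable classification (Nacson et al., 2019). For AdaGrad and AMSGrad, whose memory does not fade, see Vaswani et al. (2020). Full-batch Adam separates separable data (Zhang et al., 2024), and Baek et al. (2025) study which separator per-sample Adam selects. Zhang et al. (2022, 2026) prove convergence of mini-batch Adam under a strong growth condition, if the second moment parameter is chosen after the problem. The divergent example of Zhang et al. (2022) has concave summands. For fixed hyperparameters, Dereich et al. (2025b) observe that the Adam vector field need not be gradient-like, and give conditions under which interpolating minimisers are nevertheless *locally* attracting.

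This leaves two questions. Does mini-batch Adam, with given hyperparameters and small learning rates, solve every realisable linear problem? If not, does some other blockwise normalisation? The closest negative results that we know of concern memoryless sign methods. Sethares et al. (1988) exhibit inputs that destabilise the signed regressor algorithm, and Karimireddy et al. (2019) give a noise-free problem with nearly collinear features on which signSGD stalls. We answer both questions in the negative, and show that almost any dynamics can occur in place of convergence.

### Optimisers and residual networks

Müller (2019) proved that residual networks approximate the solutions of general ODEs in space and time simultaneously. His argument treats the two variables separately. The residual blocks approximate the right hand side in space, the network is read as a perturbed Euler scheme, and Grönwall's inequality joins the two steps.

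We apply this idea to training. Up to fluctuations, an optimiser performs the recursion $\theta_k=\theta_{k-1}+\eta_kF(\theta_{k-1})$, where $F$ is its mean update. This is a residual network with shared weights. If the informative samples are rare, then $F$ is close to a shallow network with one neuron per sample, and the optimiser supplies the activation function. The difficulty is that this network is heavily constrained. The inner and outer weights of a neuron are the same feature vector, its coefficient is positive, and realisability leaves no free bias.

Several other ideas are borrowed. Averaging out the fluctuations is the ODE method (see Benaïm, 1999). Placing arbitrary dynamics on an attracting hyperplane goes back to Smale (1976), and Andrade et al. (2021) proved a universality theorem for learning in games. Our density argument uses duality as in Cybenko (1989), and our criterion resembles that of Leshno et al. (1993).

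#### Contributions

For every optimiser in the sense of Definition 1 and every batch size we obtain the following.

1. *Universality:* If the impulse response is nonlinear, which is automatic for bounded steps, then the optimiser follows prescribed ODEs on noise-free regression problems and on separable classification problems (Theorems 3 and 4).
2. *Failure on realisable data:* Such an optimiser can be trapped away from the solution, can cycle forever and can end with training accuracy close to zero (Corollary 5). For Adam with its default parameters, four distinct points with integer entries suffice for divergence (Proposition 6).
3. *Exact criterion:* The mean flow of a coordinatewise optimiser solves all noise-free regression problems if and only if it solves all noisy ones (Proposition 7).

## 2 Definitions and notation

We write $|\cdot|$ for the Euclidean norm. The parameter space $\mathbb R^D$ is split into blocks of size $b$, which may be single coordinates or whole weight matrices. A *history* is a bounded sequence $h=(h_0,h_1,\dots)$ in $\mathbb R^b$, where $h_k$ stands for the gradient seen $k$ steps ago. The history with entry $v$ at place $k$ and zeros elsewhere is denoted by $v^{[k]}$.

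**Definition 1 (Update rule).** A *rule* is an odd map $U$ from histories to $\mathbb R^b$ with the following two properties.

1. *Fading memory:* There are $C_U>0$ and $q\in(0,1)$ with
$$|U(h)-U(h')|\le C_U\sum_{k\ge0}q^k|h_k-h_k'|.\tag{1}$$
2. *Descent for small gradients:* The *impulse response* $\Psi(v):=\sum_{k\ge0}U(v^{[k]})$ is continuously differentiable near $0$, and $D\Psi(0)=\gamma I$ for some $\gamma>0$.

The rule is *nonlinear* if $\Psi\neq\gamma\,\mathrm{id}$. On $\mathbb R^D$ we apply $U$ and $\Psi$ blockwise.

The impulse response describes the total displacement caused by one isolated gradient. It is odd and Lipschitz continuous. *Every bounded rule is nonlinear*, because
$$\frac{|\Psi(v)|}{|v|}\le\sum_k\min\Big\{\frac{\sup|U|}{|v|},\,C_Uq^k\Big\}\to0\qquad\text{as }|v|\to\infty.$$

We have two families in mind. Let $\alpha\in[0,1)$, $a_k:=(1-\alpha)\alpha^k$, $m(h):=\sum_ka_kh_k$ and $\varepsilon>0$.

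**(a)** Let $\alpha^2<\beta<1$ and $c_k:=\sqrt{(1-\beta)\beta^k}$, and set
$$U(h):=\frac{m(h)}{\varepsilon+\|h\|},\qquad\|h\|^2:=\sum_kc_k^2|h_k|^2 .$$
For $b=1$ this is Adam, or RMSprop if $\alpha=0$. For $b>1$ it is Adam with one second moment per block. The Cauchy–Schwarz inequality gives $|m(h)|\le\kappa\|h\|$ for some $\kappa$. Hence $|U|\le\kappa$ and $|U(h)-U(h')|\le2\kappa\|h-h'\|/\varepsilon$, which yields (1) with $q=\sqrt\beta$. The impulse response
$$\Psi(v)=\sum_k\frac{a_kv}{\varepsilon+c_k|v|}\tag{2}$$
is continuously differentiable with $\gamma=1/\varepsilon$.

**(b)** Let $U(h):=\sigma(m(h))$, where $\sigma$ is odd, Lipschitz continuous and continuously differentiable near $0$ with $D\sigma(0)=\gamma I$ for some $\gamma>0$. Then $\Psi(v)=\sum_k\sigma(a_kv)$. This covers clipped and normalised momentum. It also covers Muon in its implemented form, where $\sigma$ applies an odd Newton–Schulz matrix polynomial to $v/(\varepsilon+|v|)$.

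A *problem* is a finite list of samples $(x_j,y_j)\in\mathbb R^D\times\mathbb R$, with repetitions allowed, together with one of the losses
$$\ell_j(\theta)=\tfrac12(\langle x_j,\theta\rangle-y_j)^2\quad\text{(regression)},\qquad\ell_j(\theta)=\log\big(1+e^{-y_j\langle x_j,\theta\rangle}\big)\quad\text{(classification)}.$$
For regression we require that the $x_j$ span $\mathbb R^D$, so that the mean loss is strongly convex. A regression problem is *noise-free with solution* $\theta^*$ if $y_j=\langle x_j,\theta^*\rangle$ for all $j$. A classification problem has labels $y_j=\pm1$, and it is *separable* if some $\theta$ satisfies $y_j\langle x_j,\theta\rangle>0$ for all $j$. Only the products $y_jx_j$ matter here, so our constructions use the label $+1$ throughout.

For the rest of the paper we fix a batch size $B\in\mathbb N$ and an exponent $p\in[2,\infty)$.

**Definition 2 (Training run).** Let $\eta_k>0$ with $\sum_k\eta_k=\infty$. In step $k$ we draw $B$ samples uniformly and independently, let $g_k$ be the average of their gradients at $\theta_{k-1}$, and set
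$$\theta_k:=\theta_{k-1}-\eta_k\big(U(g_k,g_{k-1},\dots,g_1,0,0,\dots)+\zeta_k\big).$$
Here $\zeta_k$ is any start-up term with $|\zeta_k|\le Cq^k$ for a fixed constant $C$. The *run* $\theta(t)$ interpolates the values $\theta_k$ linearly at the times $t_k:=\eta_1+\dots+\eta_k$. Runs from different initial values use the same batches. The *mean field* is $F(\theta):=-\mathbb E\,U(h)$, where the $h_k$ are independent mini-batch gradients at $\theta$, and the *mean flow* is the flow of $F$.

The term $\zeta_k$ accounts for Adam's bias correction, which multiplies each coordinate of the step by a factor between $\sqrt{1-\beta^k}$ and $(1-\alpha^k)^{-1}$. We say that a statement holds *for small learning rates* if there is $\bar\eta>0$ such that it holds whenever $\|\eta\|_{\ell^p}\le\bar\eta$. For suitable $p$ this includes every schedule $\eta_k=\eta_1k^{-a}$ with $0<a\le1$ and small $\eta_1$.

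Finally, for a nonlinear rule we fix unit vectors $e,\tilde e\in\mathbb R^b$ such that $s\mapsto\langle e,\Psi(s\tilde e)-\gamma s\tilde e\rangle$ does not vanish identically. For a parameter $\theta=(\theta^{(1)},\dots,\theta^{(d+1)})$ with $d+1$ blocks we define the *read-out*
$$P\theta:=\big(\langle e,\theta^{(1)}\rangle,\dots,\langle e,\theta^{(d)}\rangle\big).$$
For $b=1$ we take $e=\tilde e=1$, so that $P$ simply drops the last coordinate.

## 3 Presentation of the main results

In both theorems $U$ is a nonlinear rule, $d\in\mathbb N$ and $D=(d+1)b$. Further, $f\colon\mathbb R^d\to\mathbb R^d$ is bounded and Lipschitz continuous, and $\varphi$ solves $\partial_t\varphi(t,\xi)=f(\varphi(t,\xi))$ with $\varphi(0,\xi)=\xi$.

**Theorem 3 (Space-time approximation by noise-free regression).** *Let $f$ be odd, let $K\subseteq\mathbb R^d\setminus\{0\}$ be compact, let $\theta^*\in\mathbb R^D$ and let $r,T,\delta>0$. Then there are a noise-free regression problem with solution $\theta^*$ and a constant $c>0$ such that, for small learning rates, the following holds with probability at least $1-\delta$. Simultaneously for all initial values with $|\theta_0-\theta^*|\le r$ and $P(\theta_0-\theta^*)\in K$, the curve $\xi(t):=P(\theta(t/c)-\theta^*)$ satisfies:*

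1. Approximation: *We have $|\xi(t)-\varphi(t,\xi(0))|\le\delta$ for all $t\in[0,T]$.*
2. Persistence: *If $\varphi(T,K)$ lies in the interior of $K$, then the run is bounded and*
$$\xi(nT)\in K,\qquad|\xi(nT+t)-\varphi(t,\xi(nT))|\le\delta\qquad\text{for all }n\in\mathbb N_0,\ t\in[0,T].$$

The assumption on $f$ reflects the fact that the mean field of a noise-free problem is odd about $\theta^*$. It costs nothing if the orbits of interest lie in an open half-space bounded by a hyperplane through $0$, since $f$ can then be modified elsewhere. For classification no symmetry is needed.

**Theorem 4 (Space-time approximation by separable classification).** *Let $K\subseteq\mathbb R^d$ be compact and let $r,T,\delta>0$. Then there are a separable classification problem and constants $R,c>0$ such that, for small learning rates, the following holds with probability at least $1-\delta$. Simultaneously for all initial values with $|\theta_0|\le rR$ and $P\theta_0/R\in K$, the curve $\xi(t):=P\theta(t/c)/R$ satisfies both assertions of Theorem 3.*

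*Moreover, a fraction of at least $1-\delta$ of the samples is classified correctly by $\theta$ exactly when $(P\theta)_1>0$.*

Simple choices of $f$ answer the questions from the introduction.

**Corollary 5 (Failure on realisable data).** *Let $U$ be a nonlinear rule and let $\delta\in(0,1/8)$. Each of the following occurs on some problem, for small learning rates and with probability at least $1-\delta$.*

1. *Noise-free regression with two blocks: all runs with $|\theta_0-\theta^*|\le1$ and $|P(\theta_0-\theta^*)|\ge\delta$ satisfy $\liminf_k|\theta_k-\theta^*|\ge1/2$.*
2. *Noise-free regression with three blocks: all runs with such initial values are bounded, and none converges.*
3. *Separable classification with two blocks: from some step on, the run with $\theta_0=0$ has training accuracy at most $\delta$.*

The problems in the theorems are badly conditioned. Failure itself needs neither a small margin nor small features, as the next example shows. Its pattern $(3,-1,-1)$ is taken from the literature on sign algorithms (see Sethares et al., 1988).

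**Proposition 6 (Four points).** *Consider Adam with $\alpha=0.9$, $\beta=0.999$, $\varepsilon=10^{-8}$ and $B\le10^4$. Take the classification problem with labels $+1$ that consists of*
$$x_1=(3,-1,-1,0),\qquad x_2=(-1,3,-1,0),\qquad x_3=(-1,-1,3,0)$$
*and $N-3$ copies of $(0,0,0,1)$. It is separated by $(1,1,1,1)$. If $N$ is large enough, then for every $\delta>0$ and small learning rates the run from $0$ satisfies $\langle x_j,\theta_k\rangle\to-\infty$ for $j=1,2,3$ with probability at least $1-\delta$.*

For coordinatewise rules we can decide convergence of the mean flow completely, even if the impulse response is linear. For $v\in\mathbb R^N$ let $\Phi(v):=\mathbb E\,U(h)$, where the $h_k$ are independent averages of $B$ entries of $v$, drawn uniformly with replacement.

**Proposition 7 (Exact criterion).** *For a rule with $b=1$ the following are equivalent.*

1. *On every noise-free regression problem, in every dimension, the mean flow converges to the solution from every initial value.*
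2. *On every regression problem the mean flow converges to the minimiser from every initial value.*
3. *For all $N$ and all $v\in\mathbb R^N$ with $\sum_jv_j>0$ we have $\Phi(v)>0$.*

Remark 13 shows that nonlinearity cannot be dropped from Theorem 3, and that the number of blocks cannot be lowered in general.

### Outline of the proof

The ODE will be placed on a $d$-dimensional subspace. For a large number $M\ge2$ let
$$\nu:=(M^{-d},\dots,M^{-1},1)\in\mathbb R^{d+1},\qquad V:=\big\{(a_1e,\dots,a_{d+1}e):\langle a,\nu\rangle=0\big\}.$$
Let $\Pi$ be the orthogonal projection onto $V$ and let $Q:=I-\Pi$. The restriction of $P$ to $V$ is invertible, and we call its inverse $\iota\colon\mathbb R^d\to V$. With $a_i=\langle e,\theta^{(i)}\rangle$ we have $PQ\theta=\langle a,\nu\rangle|\nu|^{-2}(\nu_1,\dots,\nu_d)$, and hence
$$\|PQ\|\le2/M.\tag{3}$$

To treat both tasks at once we write $\theta=\theta^\circ+Ru$. For regression $\theta^\circ=\theta^*$ and $R=1$, and for classification $\theta^\circ=0$. We also set $w^\circ:=(1,0,\dots,0)\in\mathbb R^d$.

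**Proposition 8 (Universal approximation with mean fields).** *For regression let $A=\{r_0\le|\xi|\le r_1\}\subseteq\mathbb R^d$ with $r_0>0$, and let $f$ be odd. For classification let $A=\{|\xi|\le r_1\}$. Let $M$ be sufficiently large in terms of $A$, and let $\delta_1>0$. Then there are $R\ge1$, with $R=1$ for regression, and a locally Lipschitz map $H\colon\mathbb R^D\to\mathbb R^D$ with the following properties.*

1. Approximation: *We have $|P\Pi H(\iota\xi)-f(\xi)|\le\delta_1$ for all $\xi\in A$.*
2. Realisation: *For all $\mu,\delta_2>0$ and every compact $\Omega\subseteq\mathbb R^D$ there are $\rho>0$ and a problem, noise-free with solution $\theta^*$ or separable respectively, such that*
$$\big|\rho^{-1}F(\theta^\circ+Ru)-H(u)+\mu Qu\big|\le\delta_2\qquad\text{for all }u\in\Omega .$$
*For classification, $y_jx_j$ is a positive multiple of $P^\top w^\circ$ for all but a fraction $\delta_2$ of the samples.*

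The samples that produce $H$ are almost parallel to $(\nu_1\tilde e,\dots,\nu_{d+1}\tilde e)$, which is orthogonal to $V$. Under gradient descent they would cause almost no motion along $V$. A nonlinear rule deflects their gradients, and only this deflection survives the projection $\Pi$. Block $i$ sees the activation function at the scale $\nu_i$. Because these scales are far apart, one scalar network can prescribe all components independently.

Further samples with small gradients produce the term $-\mu Qu$, which holds the run close to $V$. Appendix B shows that the run is a perturbed Euler scheme for $F$ on all time windows at once. Two applications of Grönwall's inequality in Appendix C then give the theorems.

## 4 Discussion and further research

Among the rules of Definition 1, bounded steps and blockwise operation are incompatible with a global convergence guarantee, even for realisable linear models. Local convergence results for Adam under interpolation therefore cannot be made global without further assumptions. Changing the normalisation inside the blocks does not help.

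Our problems depend on the rule and on the batch size, so there is no conflict with guarantees that tune the hyperparameters to the data. The theorems are qualitative, and we give no bounds on the number of samples, the conditioning or the time scale $1/c$. We also do not treat discontinuous rules such as Lion, weight decay or sampling without replacement.

It would be useful to know how the memory of a rule has to grow with the conditioning of the data to exclude these effects. Our constructions also repeat samples, and we do not know which dynamics are possible when the feature vectors are linearly independent.

## References

G. P. Andrade, R. Frongillo and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

B. Baek, M. Song and C. Yun. Implicit bias of per-sample Adam on separable data: departure from the full-batch regime. Preprint, 2025.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

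G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 1989.

S. Dereich and A. Jentzen. Convergence rates for the Adam optimizer. arXiv:2407.21078, 2024.

S. Dereich, T. Do, A. Jentzen and P. von Wurstemberger. Adam symmetry theorem: characterization of the convergence of the stochastic Adam optimizer. arXiv:2511.06675, 2025a.

S. Dereich, A. Jentzen and S. Kassing. ODE approximation for the Adam algorithm: general and overparametrized setting. arXiv:2511.04622, 2025b.

K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Blog post, 2024.

S. P. Karimireddy, Q. Rebjock, S. Stich and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

D. P. Kingma and J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

M. Leshno, V. Y. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.

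S. Ma, R. Bassily and M. Belkin. The power of interpolation: understanding the effectiveness of SGD in modern over-parametrized learning. *ICML*, 2018.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

J. Müller. On the space-time expressivity of ResNets. arXiv preprint, 2019.

M. S. Nacson, N. Srebro and D. Soudry. Stochastic gradient descent on separable data: exact convergence with a fixed learning rate. *AISTATS*, 2019.

S. J. Reddi, S. Kale and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson and R. R. Bitmead. Excitation conditions for signed regressor least mean squares adaptation. *IEEE Transactions on Circuits and Systems*, 1988.

S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 1976.

S. Vaswani, I. Laradji, F. Kunstner, S. Y. Meng, M. Schmidt and S. Lacoste-Julien. Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). Preprint, 2020.

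C. Zhang, D. Zou and Y. Cao. The implicit bias of Adam on separable data. *NeurIPS*, 2024.

Y. Zhang, C. Chen, N. Shi, R. Sun and Z.-Q. Luo. Adam can converge without any modification on update rules. *NeurIPS*, 2022.

Y. Zhang, B. Li, C. Chen, Z.-Q. Luo and R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## A Universal approximation with mean fields

We set $\Psi_B(v):=B\Psi(v/B)$. This map is again odd, Lipschitz continuous and continuously differentiable near $0$, with $D\Psi_B(0)=\gamma I$.

### A.1 Rare samples as neurons

**Lemma 9.** *Let $G_1,\dots,G_L\in\mathbb R^D$ have norm at most $C_0$ and let $\omega_1,\dots,\omega_L>0$. Suppose that a sample gradient equals $G_l$ with probability $\rho\omega_l$ and vanishes otherwise. Let the $h_k$ be independent averages of $B$ independent sample gradients. Then*
$$\Big|\mathbb E\,U(h)-\rho\sum_l\omega_l\Psi_B(G_l)\Big|\le C\rho^2,$$
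*where $C$ depends only on the rule, $D$, $B$, $C_0$ and $\sum_l\omega_l$.*

*Proof.* Call $k$ active if the $k$-th batch contains one of the $L$ rare samples. These events are independent and have probability at most $C\rho$. Let $k_2$ be the second smallest active index, so that $\mathbb P(k_2=k)\le k(C\rho)^2$.

Replace all entries of $h$ from place $k_2$ on by zero. By (1) this changes both $U(h)$ and $\sum_kU(h_k^{[k]})$ by at most $Cq^{k_2}$. Afterwards the two expressions agree, because at most one entry is nonzero. The second expression has expectation $\mathbb E\,\Psi(h_0)$, and hence
$$|\mathbb E\,U(h)-\mathbb E\,\Psi(h_0)|\le C\rho^2\sum_kkq^k .$$

With probability $B\rho\omega_l+O(\rho^2)$ a batch contains exactly one rare sample and this sample has type $l$. In that case $h_0=G_l/B$. A batch contains several rare samples with probability $O(\rho^2)$, and the claim follows. ∎

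### A.2 Networks without biases

The activation function of our networks is
$$\psi(s):=\langle e,\Psi_B(s\tilde e)-\gamma s\tilde e\rangle .$$
It is odd, continuous and not identically zero. The quotient $\psi(s)/s$ is bounded and tends to $0$ as $s\to0$.

**Lemma 10.** *Let $m$ be a compactly supported finite signed measure on $\mathbb R$ with $\int\psi(ts)\,dm(s)=0$ for all $t>0$. Then $m$ annihilates every odd continuous function.*

*Proof.* Define $m'(E):=m(E)-m(-E)$ for Borel sets $E\subseteq(0,\infty)$. Odd functions have the same integral under $m$ and $m'$, so it suffices to show $m'=0$. Suppose that $m'\ne0$.

The function $\phi(x):=e^{-x}\psi(e^x)$ is bounded and continuous, and it tends to $0$ as $x\to-\infty$. Let $\tilde m$ be the image of $s\,dm'(s)$ under $s\mapsto-\log s$. This is a nonzero finite measure with moments of all orders, and
$$(\phi*\tilde m)(x)=e^{-x}\int\psi(e^xs)\,dm'(s)=0 .$$
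Its Fourier transform $J(\tau)=\int s^{1+i\tau}dm'(s)$ is holomorphic for $\operatorname{Im}\tau<1$, so the real zeros of $J$ are isolated. Moreover, $J\hat\phi=0$ in the sense of tempered distributions.

Fix $\tau_0\in\mathbb R$. Choose a Schwartz function $\chi$ such that $\hat\chi=1$ near $\tau_0$ and such that the support of $\hat\chi$ is compact and contains no zero of $J$ except possibly $\tau_0$. Then $\hat\chi\hat\phi$ is supported in $\{\tau_0\}$, so $(\phi*\chi)(x)$ is a polynomial multiple of $e^{i\tau_0x}$. By dominated convergence $\phi*\chi$ tends to $0$ at $-\infty$, and therefore it vanishes. Thus $\hat\phi=0$ near $\tau_0$. As $\tau_0$ was arbitrary, we obtain $\phi=0$ and hence $\psi=0$, a contradiction. ∎

Let $\lambda(s):=s$ for regression and $\lambda(s):=-1/(1+e^s)$ for classification. In both cases $\lambda$ is smooth with $\lambda'>0$. Let $W:=\{w\in\mathbb R^d:|w|<1,\ \langle w,w^\circ\rangle>0\}$.

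**Lemma 11.** *Let $A$ be as in Proposition 8. Assume $M>r_1/r_0$ for regression and $M>e^{r_1}$ for classification. Let $g\colon A\to\mathbb R^{d+1}$ be continuous, and odd in the case of regression. Then $g$ is a uniform limit of finite sums*
$$\xi\mapsto\sum_l\omega_l\Big(\psi\big(s_l\nu_i\lambda(\langle w_l,\xi\rangle)\big)\Big)_{i=1}^{d+1}$$
*with $s_l\in\mathbb R$, $w_l\in W$ and rational $\omega_l>0$.*

*Proof.* Since $\psi$ is odd, the sign of $\omega_l$ can be moved into $s_l$. It therefore suffices to show that $g$ lies in the closed linear span of the summands. Let $m_1,\dots,m_{d+1}$ be finite signed measures on $A$ with
$$\sum_i\int\psi\big(s\nu_i\lambda(\langle w,\xi\rangle)\big)\,dm_i(\xi)=0\qquad\text{for all }s\in\mathbb R,\ w\in W .$$
By the Hahn–Banach theorem we have to show $\sum_i\int g_i\,dm_i=0$. Let $m_{i,w}$ be the image of $m_i$ under $\xi\mapsto\nu_i\lambda(\langle w,\xi\rangle)$. By Lemma 10, the measure $\sum_im_{i,w}$ annihilates all odd continuous functions.

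*Classification.* This measure is supported in $(-\infty,0)$, so it vanishes. The intervals $\nu_i\lambda([-r_1,r_1])$ are pairwise disjoint, because $\lambda(-r_1)/\lambda(r_1)=e^{r_1}<M$. Hence every $m_{i,w}$ vanishes. As $\lambda$ is injective, we get $\int\langle w,\xi\rangle^kdm_i(\xi)=0$ for all $k\ge0$ and $w\in W$. These are polynomials in $w$ that vanish on an open set. Thus all moments of $m_i$ vanish, and $m_i=0$.

*Regression.* Let $m$ be the sum of the images of the $m_i$ under $\xi\mapsto\nu_i\xi$. Then $\int\langle w,\xi\rangle^kdm(\xi)=0$ for all odd $k$ and all $w\in W$. As before, $m$ annihilates all odd polynomials, and hence all odd continuous functions on the symmetric compact set $\bigcup_i\nu_iA$. The annuli $\nu_iA$ are pairwise disjoint, so $\bar g(\nu_i\xi):=g_i(\xi)$ defines such a function. We conclude that $\sum_i\int g_i\,dm_i=\int\bar g\,dm=0$. ∎

### A.3 Construction of the data

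*Proof of Proposition 8.* Let $\Lambda\ge1$. We associate a sample with every $z\in\mathbb R^D$. For regression it is $x=\sqrt\Lambda z$ with label $\langle x,\theta^*\rangle$. For classification it is $x=z$ with label $1$, and we set $R:=\Lambda$. In both cases its gradient at $\theta^\circ+Ru$ is
$$G_z(u):=z\,\lambda(\Lambda\langle z,u\rangle).$$

*Step 1: Motion along $V$.* The map $g:=-\big(f_1,\dots,f_d,-\sum_{i\le d}\nu_if_i\big)$ takes values in $\nu^\perp$. Choose $s_l,w_l,\omega_l$ by Lemma 11 so that the sum there is within $\delta_1/2$ of $g$ on $A$. Put
$$\mathbf n:=(\nu_1\tilde e,\dots,\nu_{d+1}\tilde e),\qquad z_l:=s_l\mathbf n+\Lambda^{-1}P^\top w_l,\qquad H(u):=-\sum_l\omega_l\Psi_B(G_{z_l}(u)).$$
Since $\mathbf n\perp V$ and $P\iota=I$, we have $G_{z_l}(\iota\xi)=z_l\lambda(\langle w_l,\xi\rangle)$. As $\Lambda\to\infty$, this tends to $s_l\lambda(\langle w_l,\xi\rangle)\mathbf n$ uniformly on $A$.

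The components of the blocks of $\Psi_B(s\mathbf n)$ along $e$ are $\psi(s\nu_i)+\gamma\langle e,\tilde e\rangle s\nu_i$. The second terms form a multiple of $\nu$, which is removed by the projection. Hence $P\Pi\Psi_B(s\mathbf n)$ consists of the first $d$ entries of the orthogonal projection of $(\psi(s\nu_i))_i$ onto $\nu^\perp$. That projection fixes $g$ and does not increase norms. The first assertion therefore holds for large $\Lambda$, which we now fix.

*Step 2: Attraction to $V$.* Let $v$ be a unit vector and let $\tau\to0$. By oddness,
$$\Psi_B(G_{\tau v}(u))+\Psi_B(G_{-\tau v}(u))=\Psi_B\big(\tau v\lambda(\Lambda\tau\langle v,u\rangle)\big)-\Psi_B\big(\tau v\lambda(-\Lambda\tau\langle v,u\rangle)\big).$$
Both arguments on the right tend to $0$, and $D\Psi_B$ is continuous there. Uniformly on $\Omega$, the expression thus equals
$$\tau^2\big(2\gamma\Lambda\lambda'(0)\langle v,u\rangle v+o(1)\big).$$
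For every $v$ in an orthonormal basis of $V^\perp$ we add the two vectors $\pm\tau v$ to the list $(z_l)$. We give them a common rational weight that is asymptotic to $\mu/(2\gamma\Lambda\lambda'(0)\tau^2)$. For small $\tau$ the enlarged list satisfies
$$\Big|-\sum_l\omega_l\Psi_B(G_{z_l}(u))-H(u)+\mu Qu\Big|\le\delta_2/3\qquad\text{on }\Omega .$$

*Step 3: Frequencies.* For a small rational $\rho$ take a finite list of samples in which $z_l$ has relative frequency $\rho\omega_l$ and all remaining samples have $z=0$. By Lemma 9, the estimate in the second assertion holds with $2\delta_2/3$ once $\rho$ is small. We also require $\rho\sum_l\omega_l\le\min\{\delta_2,1/2\}$.

*Step 4: Realisability.* By (1), the mean field on $\Omega$ depends continuously on the vectors $z$ in the uniform norm. Sufficiently small perturbations of these vectors therefore preserve the estimate with $\delta_2$.

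For regression we repeat the whole list until it contains at least $D$ zero vectors, and replace these by small vectors spanning $\mathbb R^D$. The labels are noise-free by construction.

For classification, the vectors from Step 1 satisfy $\langle z_l,\iota w^\circ\rangle=\langle w_l,w^\circ\rangle/\Lambda>0$. All other vectors, including the zero vectors, are orthogonal to $\iota w^\circ$, and we add a small positive multiple of $P^\top w^\circ$ to each of them. Since $\langle P^\top w^\circ,\iota w^\circ\rangle=1$, the resulting problem is separated by $\iota w^\circ$. The former zero vectors give the last assertion. ∎

## B Error estimate for stochastic Euler schemes

For Adam, Dereich et al. (2025b) prove an asymptotic result of the following type. We need a version for general rules that holds from the first step and for all initial values at once.

**Proposition 12 (Runs as perturbed Euler schemes).** *Replace the $N$ sample gradients in Definition 2 by arbitrary bounded Lipschitz maps $\Gamma_j\colon\mathbb R^D\to\mathbb R^D$, and let $T,\delta>0$. For small learning rates, with probability at least $1-\delta$, all runs satisfy*
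$$\Big|\theta(t)-\theta(s)-\int_s^tF(\theta(\tau))\,d\tau\Big|\le\delta\qquad\text{whenever }0\le s\le t\le s+T .$$

*Proof.* Constants $C$ do not depend on $\eta$, $\theta_0$ or the mesh size $\Delta$ introduced below. Extend the batches to an independent sequence $(Z_k)_{k\in\mathbb Z}$. For a table $\Gamma\in(\mathbb R^D)^N$, let $\Gamma[Z]$ be the average of its entries over the batch $Z$, and set
$$Y_k(\Gamma):=-U(\Gamma[Z_k],\Gamma[Z_{k-1}],\dots),\qquad\bar Y(\Gamma):=\mathbb E\,Y_k(\Gamma).$$
The tables $\Gamma(\theta)=(\Gamma_j(\theta))_j$ form a bounded set $\mathcal G$, and $F(\theta)=\bar Y(\Gamma(\theta))$. By (1), the maps $Y_k$ and $\bar Y$ are bounded and Lipschitz on $\mathcal G$ with deterministic constants, and $|\theta'|\le C$.

*Freezing the history.* Let $\tau\in(t_{k-1},t_k)$. For $j<k$, the gradient $g_{k-j}$ was evaluated within distance $C(j+1)\|\eta\|_\infty$ of $\theta(\tau)$. The places $j\ge k$ and the term $\zeta_k$ contribute at most $Cq^k$. Hence (1) gives
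$$|\theta'(\tau)-Y_k(\Gamma(\theta(\tau)))|\le C(\|\eta\|_\infty+q^k).$$
Over an interval of length at most $T$, this error integrates to at most $C(1+T)\|\eta\|_\infty$.

*Averaging.* Let $\Delta\in(0,1)$ and $I_n:=[n\Delta,(n+1)\Delta]$, and let $\mathcal G_\Delta$ be a finite $\Delta$-net of $\mathcal G$. Let $w_{nk}$ be the length of $I_n\cap[t_{k-1},t_k]$, and put
$$X_{n,\Gamma}:=\sum_kw_{nk}\big(Y_k(\Gamma)-\bar Y(\Gamma)\big).$$
Let $E$ be the event that $|X_{n,\Gamma}|\le\Delta^2$ for all $n\in\mathbb N_0$ and $\Gamma\in\mathcal G_\Delta$. It does not depend on $\theta_0$.

During $I_n$, the table $\Gamma(\theta(\tau))$ stays within $C\Delta$ of a single point of the net. On $E$, the integral of $Y_k(\Gamma(\theta(\tau)))-F(\theta(\tau))$ over $I_n$, with $k=k(\tau)$ as above, thus has norm at most $C\Delta^2$. The interval $[s,t]$ consists of at most $T/\Delta$ intervals $I_n$ and two pieces of length at most $\Delta$. The total error on $E$ is therefore at most $C(1+T)(\Delta+\|\eta\|_\infty)$. We fix $\Delta$ so that this is at most $\delta$ for small learning rates.

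*The probability of $E$.* We use the inequality of McDiarmid (1989). It states that a real function of independent variables, which changes by at most $d_i$ when the $i$-th variable is changed, deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/\sum_id_i^2)$. It applies to the coordinates of $X_{n,\Gamma}$, because truncating the histories gives uniform approximations that depend on finitely many batches.

By (1) we may take $d_i=C\sum_{k\ge i}w_{nk}q^{k-i}$, and Young's inequality gives $\sum_id_i^2\le C\sum_kw_{nk}^2$. Thus
$$\mathbb P(|X_{n,\Gamma}|>\Delta^2)\le2D\exp\Big(-\frac{\Delta^4}{C\sum_kw_{nk}^2}\Big)\le C_\Delta\Big(\sum_kw_{nk}^2\Big)^{p-1}\le C_\Delta\sum_kw_{nk}^p .$$
The last step is Jensen's inequality together with $\sum_kw_{nk}=\Delta\le1$. Since $\sum_nw_{nk}^p\le\eta_k^p$, we obtain $\mathbb P(E^c)\le C_\Delta|\mathcal G_\Delta|\sum_k\eta_k^p$. This is at most $\delta$ for small learning rates. ∎

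## C Proofs of the main results

*Proof of Theorems 3 and 4.* The set $K^+:=\varphi([0,T]\times K)$ is compact. For regression it avoids $0$, because $0$ is an equilibrium of $f$. After decreasing $\delta$ we may assume that $\delta<1$ and that a set $A$ as in Proposition 8 contains the closed $\delta$-neighbourhood of $K^+$. If $\varphi(T,K)$ lies in the interior of $K$, we also assume that its closed $\delta$-neighbourhood lies in $K$.

Let $L_f$ be the Lipschitz constant of $f$ and set
$$\delta_1:=\frac{\delta e^{-L_fT}}{4(T+2)}.$$
Choose $M$ large enough for Proposition 8 and such that $2(r+1)/M\le\delta_1$. Take $H$ and $R$ from that proposition. Since $u=\iota P\Pi u+Qu$, the sets
$$S:=\{u:Pu\in K,\ |Qu|\le r\},\qquad\Omega_0:=\{u:P\Pi u\in A,\ |Qu|\le r+1\}$$
are compact. By (3), $S$ lies in the interior of $\Omega_0$. Let $C_1$ bound both $|H|$ and the Lipschitz constant of $H$ on a ball containing $\Omega_0$.

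*Step 1: The limiting ODE.* Let $v$ solve $v'=H(v)-\mu Qv$ with $v(0)\in S$, and put $y:=P\Pi v$. As long as $v$ remains in $\Omega_0$, variation of constants gives
$$|Qv(t)|\le re^{-\mu t}+C_1/\mu .$$
From $\Pi Q=0$ and $v=\iota y+Qv$ we obtain
$$|y'-f(y)|=|P\Pi H(v)-f(y)|\le\delta_1+C_1|Qv| .$$
Moreover, $|Pv-y|=|PQv|\le\delta_1$ by (3). For $t\le T$, Grönwall's inequality shows that both $y(t)$ and $Pv(t)$ lie within
$$e^{L_fT}\Big((T+2)\delta_1+\frac{C_1(r+C_1T)}{\mu}\Big)$$
of $\varphi(t,Pv(0))$. We fix $\mu$ so large that this quantity is at most $\delta/2$, that $C_1/\mu<1$, and that $re^{-\mu T}+C_1/\mu\le r/2$. Then $v$ cannot reach the boundary of $\Omega_0$ during $[0,T]$, and
$$|Pv(t)-\varphi(t,Pv(0))|\le\delta/2\quad\text{for }t\in[0,T],\qquad|Qv(T)|\le r/2.\tag{4}$$

*Step 2: One window of the run.* Let $\Omega$ be a closed ball containing the $1$-neighbourhood of $\Omega_0$, and let $L$ be the Lipschitz constant of $H-\mu Q$ on $\Omega$. Choose $\delta_2>0$ with
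$$(1+T)e^{LT}\delta_2\le\tfrac12\min\{\delta,r\}.$$
Take the problem and the number $\rho$ from Proposition 8, and set
$$c:=\rho/R,\qquad u(t):=(\theta(t/c)-\theta^\circ)/R .$$
Then $\xi=Pu$, and $u(0)\in S$ for all initial values in the theorems.

For the moment we evaluate all gradients at the nearest point of the ball $\theta^\circ+R\Omega$. This makes them bounded and Lipschitz, and it does not alter a run up to the time at which $u$ leaves $\Omega$. Apply Proposition 12 with horizon $T/c$ and accuracy $\delta_2$. We work on the resulting event, which has probability at least $1-\delta$.

Suppose that $u(nT)\in S$, and let $v$ be the solution from Step 1 with $v(0)=u(nT)$. For $t\le T$, and as long as $u$ stays in $\Omega$, we have
$$\Big|u(nT+t)-u(nT)-\int_0^t(H-\mu Q)(u(nT+\tau))\,d\tau\Big|\le(1+T)\delta_2 .$$
Grönwall's inequality yields
$$|u(nT+t)-v(t)|\le\tfrac12\min\{\delta,r\}.\tag{5}$$
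Since $v(t)\in\Omega_0$ and $\delta<1$, the curve $u$ does not reach the boundary of $\Omega$. Hence (5) holds on all of $[0,T]$. Together with (4) it gives $|\xi(nT+t)-\varphi(t,\xi(nT))|\le\delta$. The case $n=0$ is the first assertion.

*Step 3: All windows.* If $\varphi(T,K)$ lies in the interior of $K$, the last estimate and the choice of $\delta$ give $Pu((n+1)T)\in K$. By (4) and (5) we also have $|Qu((n+1)T)|\le r$. Thus $u((n+1)T)\in S$, and induction proves the second assertion. In particular, $u$ never leaves $\Omega$, so the modification of the gradients has no effect. The final claim of Theorem 4 is part of Proposition 8, as $\delta_2\le\delta$. ∎

*Proof of Corollary 5.* For the first statement let $d=1$ and $f(\xi)=(1-|\xi|^2)\xi$. For the second let $d=2$ and $f(\xi)=(1-|\xi|^2)\xi+(-\xi_2,\xi_1)$. Outside the ball of radius $2$ we evaluate $f$ at the nearest point of that ball. Let $K=\{\delta\le|\xi|\le2\}$ and $r=1$. Let $T$ be an odd multiple of $\pi$ so large that all points of $\varphi(T,K)$ have norm in $[7/8,9/8]$.

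By Theorem 3, $|\xi(nT)|\in[3/4,5/4]$ for $n\ge1$. The flow preserves this range of norms, so $|\theta(t/c)-\theta^*|\ge|\xi(t)|\ge5/8$ for all $t\ge T$. For $d=2$ the point $\varphi(T,\xi)$ is a negative multiple of $\xi$. Hence $|\xi((n+1)T)-\xi(nT)|\ge1$ for all $n\ge1$, and the run does not converge.

For the third statement apply Theorem 4 with $d=1$, $K=[-2,1]$, $r=1$, $T=4$ and $f(\xi)=-1-\xi$ on $K$, extended by constants. Then $|\xi(t)+1|\le2e^{-4}+2\delta<1$ for $t\ge T$. Thus $P\theta$ is negative from that time on. ∎

*Proof of Proposition 6.* The first three coordinates form a closed system in which the fourth point has gradient zero, so we work in $\mathbb R^3$. The gradient of $x_l$ is $-s_lx_l$ with $s_l:=1/(1+e^{\langle x_l,\theta\rangle})$. Lemma 9 with $\rho=1/N$ gives, uniformly in $\theta$,
$$F(\theta)=\frac1N\sum_{l=1}^3\Psi_B(s_lx_l)+O(N^{-2}).$$
On the set $\mathcal Z:=\{\theta:\langle x_l,\theta\rangle\le1\text{ for }l=1,2,3\}$ we have $s_l>1/4$. By (2), $\Psi_B$ is increasing with limit $\Psi_B(\infty)=B\sum_ka_k/c_k$. For $l\neq j$ and $s\ge1/4$ we compute
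$$\langle x_j,\Psi_B(sx_j)\rangle=3\Psi_B(3s)+2\Psi_B(s)\le5\Psi_B(\infty),$$
$$\langle x_j,\Psi_B(sx_l)\rangle=-\Psi_B(3s)-2\Psi_B(s)\le-3\Psi_B(1/4).$$

For the given parameters we have $\sum_ka_k/c_k\ge1/c_0>31$ and $\sum_ka_k/c_k^2<1010$. Therefore
$$\Psi_B(1/4)=B\sum_k\frac{a_k}{c_k+4B\varepsilon}\ge\Big(1-\frac{4\cdot10^{-4}\cdot1010}{31}\Big)\Psi_B(\infty)>0.98\,\Psi_B(\infty).$$
Since $5-6\cdot0.98<0$, for large $N$ there is $\kappa_0\in(0,1)$ with $\langle x_j,F\rangle\le-\kappa_0$ on $\mathcal Z$ for $j=1,2,3$.

The gradients are bounded and Lipschitz. Apply Proposition 12 with $T=1$ and accuracy $\min\{\delta,\kappa_0/8\}$, and note that $|x_j|<4$. Suppose that the three products $\langle x_j,\theta(n)\rangle$ are nonpositive. For $t\in[0,1]$, and as long as the run stays in $\mathcal Z$, we have
$$\langle x_j,\theta(n+t)\rangle\le\langle x_j,\theta(n)\rangle-\kappa_0t+\kappa_0/2 .$$
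So the run does not leave $\mathcal Z$ during $[n,n+1]$, and each product decreases by at least $\kappa_0/2$. Induction from $\theta(0)=0$ proves the claim. ∎

*Proof of Proposition 7.* Assume 3. By oddness, $\Phi(v)<0$ whenever $\sum_jv_j<0$. Let $\mathcal L$ be the mean loss. Since $F_i(\theta)=-\Phi((\partial_i\ell_j(\theta))_j)$, we have $\langle\nabla\mathcal L,F\rangle<0$ away from the minimiser. Thus $\mathcal L$ is a strict Lyapunov function with compact sublevel sets, which gives 2. Clearly 2 implies 1.

Now suppose that 3 fails, so that some $v\in\mathbb R^N$ has $\Sigma:=\sum_jv_j>0$ and $\Phi(v)\le0$. If all entries of $v$ agree, we may take $N=1$. Consider the noise-free problem in $\mathbb R^N$ with solution $0$ whose features are the $N!$ coordinate permutations of $v/\sqrt\Sigma$. They span $\mathbb R^N$, because their differences span the orthogonal complement of $\mathbf 1=(1,\dots,1)$ and $\Sigma\ne0$.

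At $\theta=s\mathbf 1$ the sample gradients are the permutations of $sv$, and hence $F(s\mathbf 1)=-\Phi(sv)\mathbf 1$. The diagonal is therefore invariant, and on it the mean flow reads $s'=-\Phi(sv)$. The right hand side is Lipschitz continuous and nonnegative at $s=1$. The solution starting at $s=1$ thus never falls below $1$, so 1 fails. ∎

**Remark 13 (Sharpness).**

1. *Nonlinearity is needed.* In family (b) we have $\Psi(v)-\Psi(\alpha v)=\sigma(a_0v)$, so the rule is nonlinear exactly when $\sigma$ is. If $\sigma$ is linear and $\zeta_k=0$, a run on a noise-free problem depends linearly on $\theta_0-\theta^*$ and cannot approximate a nonlinear flow. Within this family, Theorem 3 therefore holds for all rules except plain momentum.

2. *One block behaves differently.* Apply a rule from family (a) to the whole parameter as a single block. Its value is a positive multiple of $\sum_ka_kh_k$. On a noise-free problem every mini-batch gradient at $\theta\ne\theta^*$ satisfies $\langle h_k,\theta-\theta^*\rangle\ge0$, and the inequality is strict with positive probability. Hence $\langle F(\theta),\theta-\theta^*\rangle<0$, and the mean flow converges globally. By Corollary 5 the same rule fails on two blocks.

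3. *The additional block cannot be removed in general.* Let $b=1$ and $U(h)=\tanh(h_0)$, and consider any problem in $\mathbb R^d$. Convexity of the sample losses gives $\partial_iF_i\le0$ for all $i$, so the mean flow does not increase volume. By Brouwer's theorem, a continuous map that is within $r/2$ of $\xi\mapsto2\xi$ on a ball of radius $r$ covers a ball of radius $3r/2$. With only $d$ blocks, the mean flow of this rule therefore cannot approximate that expanding flow.
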